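\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Test}{\mathtt{Test}}
\newcommand{\Gen}{\mathtt{Generalize}}
\newcommand{\Repair}{\mathtt{Repair}}
\SetKwProg{Fn}{Procedure}{}{}

\title{Learning Unions of Affine Modules with Queries:\\
A Sharp Threshold in the Piercing Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-dimensional affine module is a set $a+b\Z$. A finite union of modules is $r$-pierced if some set of at most $r$ integers meets all of them. Gonz\'alez, Hermo and Lin learned $1$-pierced unions in polynomial time from equivalence and subset queries, and asked whether membership queries suffice when no common element is known. We give a deterministic algorithm that learns every $r$-pierced union from equivalence and membership queries in time $2^{O(r/\log(r+1))}\poly(s,\ell)$, where $s$ and $\ell$ are the binary sizes of the union and of the largest counterexample. The algorithm is given neither $r$ nor the piercing set. For $r=1$ and $k$ modules, we also lower the number of counterexamples from $O(k\ell)$ to $O(k\ell/\log(\ell+1))$. When hypotheses are unions of modules, our exponent is unconditionally optimal up to a constant factor, even with subset queries: efficient learning is possible exactly when $r=O(\log s\log\log s)$. In two dimensions it is impossible already for $r=1$.
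\end{abstract}

\section*{Introduction}

In Angluin's model of exact learning~\cite{angluin88}, an algorithm has to identify an unknown set by questioning a teacher. An equivalence query proposes a hypothesis and receives a counterexample if the hypothesis is wrong. A membership query asks about one point. A subset query is stronger, since it asks about all the points of a set at once. For sets of integers written in binary, it is natural to ask which classes can be learned in polynomial time from the first two kinds of query.

Affine modules, that is, cosets of subgroups of $\Z^n$, describe the congruence constraints of linear integer arithmetic. Helmbold et al.~\cite{hsw} showed how to learn a single integer lattice in polynomial time. Takada~\cite{takada} studied query learning of semilinear sets in unary. Abe~\cite{abe} proved that PAC learning unions of modules in binary is as hard as learning DNF formulas.

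The closest work is that of Gonz\'alez, Hermo and Lin~\cite{ghl}. They consider the class $\mathcal C_U^*$ of finite unions of one-dimensional modules with a common element. They learn it in polynomial time from equivalence and subset queries, using $O(k\ell)$ counterexamples for $k$ modules and counterexamples of size at most $\ell$. Membership queries can take the place of their subset queries if a common element is given. They leave three questions open: membership queries without a known common element, unions that do not intersect, and higher dimensions. We know of no later work on these questions.

We address all three. Call a union $\bigcup_{i=1}^k(a_i+b_i\Z)$ \emph{$r$-pierced} if a set of at most $r$ integers meets each of its modules. The case $r=1$ is $\mathcal C_U^*$, and every union of $k$ modules is $k$-pierced. Our main result, Theorem~\ref{thm:main}, is that one algorithm, using only equivalence and membership queries and no advice, learns every $r$-pierced union of size $s$ in time
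\[
2^{O(r/\log(r+1))}\poly(s,\ell).
\]
For $r=1$ this answers the first question, and in that case $O(k\ell/\log(\ell+1))$ counterexamples are enough (Theorem~\ref{thm:few}). The time stays polynomial up to $r=O(\log s\log\log s)$. For learners whose hypotheses are unions of modules, as here and in~\cite{ghl}, we show that neither this range nor the order of the exponent can be improved (Theorem~\ref{thm:threshold}). Nor can such learners efficiently learn intersecting unions in $\Z^2$ (Theorem~\ref{thm:plane}). These lower bounds allow subset queries and use no complexity assumption.

The algorithm treats large and small prime factors of the periods separately. For the large ones it uses greatest common divisors of differences of counterexamples, as in~\cite{hsw,ghl}, so it does not need to factor the periods. For each small prime $p$ it explores the tree of residue classes modulo powers of $p$. Here we adapt three ideas from Boolean learning: minimizing a positive example~\cite{angluin88,bshouty}, finding the orientation of a variable by walking between a positive and a negative example~\cite{ahk}, and adding several guesses that later counterexamples prune~\cite{afp}. The main point of the analysis is that guesses are needed only at nodes all of whose children contain a module of the target, and a pierced union has few such nodes.

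The lower bounds follow the adversary method of approximate fingerprints and certificates~\cite{angluin90,hprw}. They encode Boolean variables by residues, in the spirit of~\cite{abe}, and place all ill-formed inputs inside the target, as in~\cite{ak,feldman}. Their combinatorial ingredient is line percolation~\cite{bbln}.

\medskip
\noindent\textbf{Paper organization.} Section~\ref{sec:prelim} fixes the model and bounds the branching of a pierced union. Section~\ref{sec:algorithm} describes the algorithm and proves it correct. Section~\ref{sec:efficiency} derives the running time and the improved bound for intersecting modules. Section~\ref{sec:lower} contains the lower bounds. We close with some open questions.

\section{Preliminaries}\label{sec:prelim}

The set $\N$ contains $0$, the letter $p$ always denotes a prime, and $\log$ has base two. We use Chebyshev's estimate $\pi(t)=\Theta(t/\log t)$ for the number of primes up to $t\ge2$.

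\subsection{Learning framework}

A \emph{module} is a set $\rho(a,b)=a+b\Z$ with $a\in\Z$ and \emph{period} $b\in\N$. It is a singleton if $b=0$ and infinite otherwise. The target is a finite union $U=\bigcup_{i=1}^k\rho_i$, where $\rho_i=\rho(a_i,b_i)$. As in~\cite{ghl}, we put $\size(x)=1+\lceil\log(|x|+1)\rceil$, and the \emph{size} of this representation is
\[
s=\sum_{i=1}^k\bigl(\size(a_i)+\size(b_i)\bigr).
\]
A \emph{learner} is a deterministic algorithm with access to some of the following queries.
\begin{itemize}
\item \emph{Equivalence:} the learner submits a finite list of modules. The answer is yes if their union is $U$. Otherwise it is a \emph{counterexample}, an integer on which the two sets differ. A counterexample is \emph{positive} if it lies in $U$ and \emph{negative} if not.
\item \emph{Membership:} the learner submits an integer and is told whether it lies in $U$.
\item \emph{Subset:} the learner submits a finite union of modules and is told whether it is contained in $U$.
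\end{itemize}
The modules of a hypothesis need not intersect. The algorithm of~\cite{ghl} uses the same freedom, since it may submit two different singletons. Learning ends when an equivalence query is answered yes.

We write $\ell$ for the largest size of a counterexample received so far, with $\ell=1$ at the start. Following the usual convention~\cite{angluin90}, a time bound that involves $\ell$ must hold at every moment of the run. A class is \emph{efficiently learnable} if some learner identifies each of its members in time polynomial in $\ell$ and the size of a smallest representation.

\subsection{Affine modules}

If two modules meet, then the first is contained in the second exactly when the period of the second divides that of the first. By the Chinese remainder theorem, finitely many infinite modules that meet pairwise have a common element~\cite[Theorem~3.12]{jones}. In particular, infinite modules with pairwise coprime periods intersect in a module whose period is the product of theirs. This module can be computed in polynomial time.

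A \emph{$p$-ball} of \emph{level} $j\in\N$ is a module of period $p^j$. Its \emph{children} are the $p$ balls of level $j+1$ inside it. The $p$-balls thus form a tree with \emph{root} $\Z$, and two $p$-balls that meet are nested. We regard the trees of different primes as disjoint, each with its own root.

\subsection{Pierced unions of affine modules}

For $r\ge1$, a representation $\bigcup_{i=1}^k\rho_i$ is \emph{$r$-pierced} if some $Q\subseteq\Z$ with $|Q|\le r$ meets every $\rho_i$. The class $\mathcal C_U^*$ consists of the sets with a $1$-pierced representation. A smallest representation of such a set is again $1$-pierced~\cite[Propositions~1.13 and~1.15]{ghl}.

Fix a representation of size $s$. For $b_i>0$, let $R_{i,p}$ be the smallest $p$-ball containing $\rho_i$. Its level is the exponent of $p$ in $b_i$. A $p$-ball is \emph{used} if it is the root or contains some $R_{i,p}$. Only a few balls are used.

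\begin{lemma}\label{lem:used}
Over all primes together, at most $s$ balls other than the roots are used. Each of them has level less than $s$.
\end{lemma}
\begin{proof}
The number of non-root balls containing an infinite $\rho_i$ is the number of prime factors of $b_i$, counted with multiplicity. This is at most $\log b_i<\size(b_i)$, which gives both claims.
\end{proof}

A ball is \emph{saturated} if all its children are used. Let $f_p$ be the number of saturated $p$-balls. The \emph{branching number} of the representation is
\[
\beta=\prod_p(1+f_p),
\]
which is finite by Lemma~\ref{lem:used}. A small piercing set forces a small branching number, however many modules there are and however high the prime powers in their periods.

\begin{proposition}\label{pro:beta}
An $r$-pierced representation has $\beta\le2^{O(r/\log(r+1))}$. If $r=1$, then $\beta=1$.
\end{proposition}
\begin{proof}
We may take $r$ to be an integer. Suppose that $f_p>0$. The used $p$-balls form a finite rooted tree in which $f_p$ nodes have $p$ children. This tree has at least $1+(p-1)f_p$ leaves. The leaves are pairwise disjoint, and each contains some $\rho_i$ and hence a point of the piercing set. Therefore $f_p\le(r-1)/(p-1)$.

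It follows that $f_p=0$ for $p>r$, which settles the case $r=1$. For $p\le r$ we obtain
\[
1+f_p\le\frac{r+p-2}{p-1}\le\frac{2r}{p},
\]
where the last inequality is equivalent to $p(p-2)\le r(p-2)$. Hence, for $r\ge2$,
\[
\ln\beta\le\pi(r)\ln2+\sum_{p\le r}\ln\frac rp
=\pi(r)\ln2+\int_2^r\frac{\pi(t)}{t}\,dt
=O\!\left(\frac r{\log r}\right).\qedhere
\]
\end{proof}

\section{Learning algorithm}\label{sec:algorithm}

Throughout this section we fix a representation $U=\bigcup_{i=1}^k\rho_i$ with size $s$ and branching number $\beta$. We assume that the learner knows an integer $K\ge\max(s,2)$. This assumption is removed in Section~\ref{sec:efficiency}. In this section $p$ ranges over the primes up to $K$, and
\[
N=\prod_{p\le K}p^K.
\]

\subsection{Testing containment in a single affine module}

A module is \emph{rough} if its period is positive and coprime to $N$. For $b>0$, let $\bar b$ be the largest divisor of $b$ coprime to $N$. For $b_i>0$, put $\bar\rho_i=\rho(a_i,\bar b_i)$. Then
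\begin{equation}\label{eq:split}
\rho_i=\bar\rho_i\cap\bigcap_pR_{i,p},
\end{equation}
and the period of $R_{i,p}$ divides $p^K$ by Lemma~\ref{lem:used}.

Let $X$ be a finite set of at least two integers, let $x\in X$, and let $g$ be the greatest common divisor of the differences of elements of $X$. We define $\langle X\rangle=\rho(x,\bar g)$. The period of any rough module containing $X$ divides $\bar g$, so $\langle X\rangle$ is the smallest rough module containing $X$.

Let $y\in\Z$ and let $L$ be rough. An index $i$ is a \emph{witness} for $(y,L)$ if
\[
b_i>0,\qquad L\subseteq\bar\rho_i,\qquad\text{and}\qquad y\in R_{i,p}\ \text{ for all }p.
\]
The procedure $\Test(y,L)$ computes $L\cap\rho(y,N)=\rho(c,Ne)$, where $e$ is the period of $L$ and $0\le c<Ne$. It asks membership queries for the points $c+tNe$ with $t=0,\dots,K$, and \emph{succeeds} if all of them lie in $U$. These $K+1$ queries decide whether a witness exists.

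\begin{proposition}\label{pro:test}
$\Test(y,L)$ succeeds if and only if $(y,L)$ has a witness. In particular, it fails if $y\in L\setminus U$.
\end{proposition}
\begin{proof}
If $i$ is a witness, then $L\cap\rho(y,N)\subseteq\rho_i$ by~\eqref{eq:split}. So the test succeeds, and $y\notin L\setminus U$.

Conversely, suppose that the test succeeds. Since $k\le K$, two of the queried points lie in the same $\rho_i$. Then $b_i>0$ and $b_i\mid uNe$ for some $1\le u\le K$. The number $\bar b_i$ is coprime to $uN$, so $\bar b_i\mid e$. As $L$ meets $\bar\rho_i$, we get $L\subseteq\bar\rho_i$. Moreover, $\rho_i$ contains a point congruent to $y$ modulo $N$, so $y\in R_{i,p}$ for all $p$.
\end{proof}

\subsection{Learning a union of affine modules}

\subsubsection{Algorithm description}

The learner \emph{marks} balls as it discovers that they are used. At first only the roots are marked. We shall prove that it maintains the following invariant.
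\begin{equation}\tag{I}\label{eq:inv}
\text{Every marked ball is used, and all its ancestors are marked.}
\end{equation}
A marked ball is \emph{full} if all its children are marked, and \emph{open} otherwise. We write $[y]_p$ for the smallest marked $p$-ball containing the integer $y$. By~\eqref{eq:inv} and Lemma~\ref{lem:used}, it depends only on $y\bmod p^K$. For an open $p$-ball $B$, let $\delta(B)$ be the least natural number that lies in an unmarked child of $B$, so that $[\delta(B)]_p=B$. Finally, $y[p\leftarrow z]$ is the integer in $[0,N)$ congruent to $z$ modulo $p^K$ and to $y$ modulo $N/p^K$.

Algorithm~\ref{alg:main} keeps a set $S$ of positive counterexamples and a set $H$ of candidates. A \emph{candidate} is a triple $(L,y,(B_p)_p)$ in which $L$ is rough, $y$ is an integer, and each $B_p$ is either $[y]_p$ or a full $p$-ball containing $y$. Its \emph{module} is $L\cap\bigcap_pB_p$. The hypothesis consists of the points of $S$, as singletons, and the modules of the candidates in $H$.

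\begin{algorithm}[ht]
\caption{Learning $U$, given the bound $K$.}\label{alg:main}
mark the roots, and set $S=\varnothing$ and $H=\varnothing$\;
\While{the equivalence query on the hypothesis returns a counterexample $x$}{
  \eIf{$x$ is positive}{
    $S=S\cup\{x\}$\;
    $\Gen(x)$\;
  }{
    $\Repair(x)$\;
  }
}
\Return the hypothesis\;
\end{algorithm}

Algorithm~\ref{alg:gen} generalizes a positive counterexample by two kinds of move. Move~(a) joins it with an earlier counterexample, and move~(b) climbs the tree of one prime. A full ball has no unmarked child on which to run the test. So the procedure does not try to decide about full balls, and adds a candidate for every way of choosing them.

\begin{algorithm}[ht]
\caption{Processing a positive counterexample.}\label{alg:gen}
\Fn{$\Gen(x)$}{
$X=\{x\}$ and $y=x$\;
\While{one of the following moves is available, make one}{
  (a) for $x'\in S\setminus X$ such that $\Test(y,\langle X\cup\{x'\}\rangle)$ succeeds, add $x'$ to $X$\;
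  (b) when $|X|\ge2$, for a prime $p$ and an open $p$-ball $B\supsetneq[y]_p$ such that $\Test(y[p\leftarrow\delta(B)],\langle X\rangle)$ succeeds, set $y=y[p\leftarrow\delta(B)]$\;
}
\If{$|X|\ge2$}{add to $H$ all candidates of the form $(\langle X\rangle,y,(B_p)_p)$\;}
}
\end{algorithm}

Algorithm~\ref{alg:repair} uses a negative counterexample either to delete a candidate or to mark a new ball. In the second case it empties the hypothesis.

\begin{algorithm}[ht]
\caption{Processing a negative counterexample.}\label{alg:repair}
\Fn{$\Repair(z)$}{
choose $(L,y,(B_p)_p)\in H$ whose module contains $z$\;
compute $w\in[0,N)$ with $w\equiv z\pmod{p^K}$ if $B_p$ is full, and $w\equiv y\pmod{p^K}$ otherwise\;
\eIf{$\Test(w,L)$ fails}{
  delete this candidate from $H$\;
}{
  $u=w$\;
  \ForEach{prime $p\le K$}{
    $u=u[p\leftarrow z]$\;
    \If{$\Test(u,L)$ fails}{
      mark the child of $[w]_p$ that contains $w$\;
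      set $S=\varnothing$ and $H=\varnothing$, and return\;
    }
  }
}
}
\end{algorithm}

\subsubsection{Algorithm correctness}

Since $S\subseteq U$, a negative counterexample always lies in the module of a candidate. Thus the first step of $\Repair$ is possible. We show that the procedure always makes progress.

\begin{proposition}\label{pro:repair}
Invariant~\eqref{eq:inv} holds throughout the run. Every call of $\Repair$ deletes a candidate or marks a ball that was unmarked.
\end{proposition}
\begin{proof}
The invariant holds initially, and only $\Repair$ marks further balls. Assume~\eqref{eq:inv} at the start of a call in which $\Test(w,L)$ succeeds. We first note that $z\in[w]_p$ for every $p$. If $B_p$ is full, this holds because $w\equiv z\pmod{p^K}$. Otherwise $z\in B_p=[y]_p=[w]_p$.

Since $z\in L\setminus U$, the call $\Test(z,L)$ would fail by Proposition~\ref{pro:test}. The loop turns $w$ into $z\bmod N$ one prime at a time, so there is a first prime $p$ at which the test fails. Let $i$ be a witness for $(u,L)$ just before this step. The step changes only the residue of $u$ modulo $p^K$, from that of $w$ to that of $z$, and afterwards $i$ is no longer a witness. Hence $w\in R_{i,p}$ and $z\notin R_{i,p}$.

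The balls $R_{i,p}$ and $[w]_p$ are nested, because both contain $w$. Only the second contains $z$, so $R_{i,p}\subsetneq[w]_p$. The child of $[w]_p$ containing $w$ therefore contains $R_{i,p}$ and is used. Its parent is marked, and it was itself unmarked by the minimality of $[w]_p$.
\end{proof}

A \emph{phase} is a maximal part of the run in which the set of marked balls stays the same. Within a phase, let $\widehat R_{i,p}$ be the smallest marked $p$-ball containing $R_{i,p}$. A candidate $(L,y,(B_p)_p)$ is \emph{genuine for $i$} if $i$ is a witness for $(y,L)$ and $B_p=\widehat R_{i,p}$ for all $p$. The module of a genuine candidate need not be contained in $U$. Even so, the candidate is never deleted on its own.

\begin{proposition}\label{pro:survive}
A genuine candidate stays in $H$ until the phase ends.
\end{proposition}
\begin{proof}
Suppose that $\Repair(z)$ chooses a candidate that is genuine for $i$. If $B_p=\widehat R_{i,p}$ is full, then $R_{i,p}=B_p$, since otherwise a marked child of $B_p$ would contain $R_{i,p}$. In this case $z\in R_{i,p}$, and so $w\in R_{i,p}$. If $B_p$ is not full, then $w\in R_{i,p}$ because $y\in R_{i,p}$. Thus $i$ is a witness for $(w,L)$. The test succeeds, and the call ends the phase by Proposition~\ref{pro:repair}.
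\end{proof}

A positive counterexample either is the first one seen in some module of the target or produces a genuine candidate.

\begin{proposition}\label{pro:gen}
A call $\Gen(x)$ makes at most $|S|+K^2$ moves and adds at most $\beta$ candidates. Moreover, one of the following holds.
\begin{enumerate}
\item No $\rho_i$ contains both $x$ and another point of $S$.
\item For some $i$, the call adds a candidate that is genuine for $i$, whose first component is $\langle S\cap\bar\rho_i\rangle$, and whose module contains $x$.
\end{enumerate}
\end{proposition}
\begin{proof}
Move~(a) enlarges $X\subseteq S$. Move~(b) replaces one ball $[y]_p$ by a proper ancestor and leaves the others unchanged. All levels are below $K$, so the bound on the number of moves follows. Full balls are saturated by~\eqref{eq:inv}, so there are at most $1+f_p$ choices for $B_p$ and at most $\beta$ new candidates.

Suppose that the call ends with $X=\{x\}$. Then no move was made, and $y=x$. If some $\rho_i$ contained $x$ and another point $x'\in S$, then $b_i>0$ and $i$ would be a witness for $(x,\langle\{x,x'\}\rangle)$. Move~(a) would then be available. So the first alternative holds.

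Now suppose that the call ends with $|X|\ge2$. The last move was justified by a successful test on the final pair $(y,\langle X\rangle)$. Let $i$ be a witness for this pair. Then $X\subseteq S\cap\bar\rho_i$. For any $x'\in S\cap\bar\rho_i$ we have $\langle X\cup\{x'\}\rangle\subseteq\bar\rho_i$, because $\bar\rho_i$ is rough. Since move~(a) is unavailable, $x'\in X$. Hence $X=S\cap\bar\rho_i$.

We next show that $\widehat R_{i,p}$ is an admissible choice for $B_p$. The balls $R_{i,p}$ and $[y]_p$ both contain $y$, so they are nested. If $R_{i,p}\subseteq[y]_p$, then $\widehat R_{i,p}=[y]_p$. Otherwise $R_{i,p}$ is a proper ancestor of $[y]_p$. It is then marked, so $\widehat R_{i,p}=R_{i,p}$. If it were open, $i$ would be a witness for $(y[p\leftarrow\delta(R_{i,p})],\langle X\rangle)$, and move~(b) would be available. So it is a full ball containing $y$.

The call therefore adds the candidate $(\langle X\rangle,y,(\widehat R_{i,p})_p)$, which is genuine for $i$. Each ball $[y]_p$ contains $x$ at the start and only grows. Thus $x\in[y]_p\subseteq\widehat R_{i,p}$ for all $p$. As $x\in\langle X\rangle$, the module of this candidate contains $x$.
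\end{proof}

We can now count the counterexamples.

\begin{theorem}\label{thm:count}
Algorithm~\ref{alg:main} terminates and returns $U$. It has at most $s+1$ phases. Each phase receives at most $k(\ell+1)$ positive and at most $k\ell\beta+1$ negative counterexamples.
\end{theorem}
\begin{proof}
The number of phases is bounded by Proposition~\ref{pro:repair} and Lemma~\ref{lem:used}. Fix a phase. Its positive counterexamples are distinct, because the hypothesis contains $S$. Those that satisfy the first alternative of Proposition~\ref{pro:gen} lie in pairwise different modules $\rho_i$, so there are at most $k$ of them. Charge every other positive counterexample to an index $i$ given by the second alternative.

Suppose that $x$, and later $x'$, are charged to $i$. Let $L$ and $L'$ be the first components of the corresponding genuine candidates. The set $S$ grows during the phase, so $L\subseteq L'$. By Proposition~\ref{pro:survive}, the module $L\cap\bigcap_p\widehat R_{i,p}$ is in the hypothesis when $x'$ arrives, and so does not contain $x'$. But $x'\in L'\cap\bigcap_p\widehat R_{i,p}$. Hence $L\subsetneq L'$, and the period of $L'$ is at most half that of $L$.

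The first period in this chain is at most the distance between two counterexamples, which is less than $2^\ell$. So the chain is finite and at most $\ell$ counterexamples are charged to $i$. The uncharged counterexamples add no candidates unless they also satisfy the second alternative, and we may charge all those that do. Thus the phase creates at most $k\ell\beta$ candidates. Every negative counterexample deletes one of them or ends the phase. All phases are therefore finite, and the algorithm stops with an equivalence query answered yes.
\end{proof}

\section{Efficiency of learning a pierced union of affine modules}\label{sec:efficiency}

It remains to bound the time and to dispense with the bound $K$. This gives our main result.

\begin{theorem}\label{thm:main}
There is a learner that uses only equivalence and membership queries, takes no input, and identifies every finite union of modules. If the target has a representation of size $s$ and branching number $\beta$, its running time is polynomial in $s$, $\ell$ and $\beta$. In particular, if the target has an $r$-pierced representation of size $s$, its running time is at most
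\[
2^{O(r/\log(r+1))}\poly(s,\ell).
\]
\end{theorem}
\begin{proof}
First consider Algorithm~\ref{alg:main} with $K=K_0:=\max(s,2)$. All its numbers have $O(K^2\log K+\ell)$ bits. It needs only greatest common divisors, division by the primes up to $K$, and Chinese remaindering. Finding an available move takes at most $|S|+K^2$ tests, and $|S|\le k(\ell+1)$. A call of $\Repair$ takes at most $K+1$ tests. By Proposition~\ref{pro:gen} and Theorem~\ref{thm:count}, the total time is polynomial in $s$, $\ell$ and $\beta$.

The learner runs independent copies of the algorithm for $K=2,3,\dots$ in an interleaved way. In round $n$, each copy with $K\le n+1$ performs one elementary step. A copy that reaches an undefined instruction is dropped. The learner stops as soon as an equivalence query is answered yes, so a copy whose $K$ is too small cannot cause a wrong output. While the copy $K_0$ has performed at most $t$ steps, all copies together have performed at most $(K_0+t)^2$. This proves the first bound, and Proposition~\ref{pro:beta} gives the second.
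\end{proof}

Taking $r=1$ answers the question of~\cite{ghl} on membership queries, and taking $r=k$ covers all unions.

\begin{corollary}\label{cor:main}
The class $\mathcal C_U^*$ is efficiently learnable from equivalence and membership queries without a known common element. Any union of $k$ modules, of size $s$, is learnable from these queries in time $2^{O(k/\log(k+1))}\poly(s,\ell)$.
\end{corollary}

The algorithm of~\cite{ghl} also applies to arbitrary unions. Its bound then grows with the number of maximal modules contained in $U$~\cite[Theorem~2.10]{ghl}, and this number can be exponential even when $\beta=2$. To see this, take a prime $r$ and further distinct primes $q_{a,j}$ for $0\le a<r$ and $1\le j\le t$. The union of the $rt$ modules $\rho(a,r)\cap\rho(0,q_{a,j})$ is $r$-pierced and has $\beta=2$. Each of the $t^r$ modules $\rho(0,\prod_aq_{a,j_a})$ is maximal in it.

\subsection{Learning intersecting modules with fewer counterexamples}

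For $r=1$ the weaker queries need not cost extra counterexamples. We use Iwaniec's bound on Jacobsthal's function~\cite{iwaniec}: given at most $K$ primes, every interval of $c_0(K\log 2K)^2$ or more consecutive integers contains one that is divisible by none of them, where $c_0$ is an absolute constant. Fix an integer $c$ such that the length $cK^3$ suffices for all $K\ge1$.

For $b>0$, say that $\rho(a,b)$ \emph{passes} if $a+tb\in U$ for all $0\le t<cK^3$. In an intersecting union this check can replace a subset query.

\begin{proposition}\label{pro:pass}
Let $U=\bigcup_{i=1}^k\rho_i$, where $k\le K$ and the $\rho_i$ are infinite and have a common element. Then $\rho(a,b)$ passes if and only if it is contained in some $\rho_i$.
\end{proposition}
\begin{proof}
One direction is clear. Suppose that no $\rho_i$ contains $\rho(a,b)$, and let $I$ be the set of indices $i$ such that $\rho_i$ meets $\rho(a,b)$. The module $\rho(a,b)$ and the $\rho_i$ with $i\in I$ meet pairwise, so they share a point $a+t_0b$. For $i\in I$, we have $a+tb\in\rho_i$ exactly when $b_i/\gcd(b_i,b)$ divides $t-t_0$. This quotient exceeds $1$, so it has a prime factor $p_i$. By Iwaniec's bound there is a $t$ with $0\le t<cK^3$ such that no $p_i$ divides $t-t_0$. Then $a+tb\notin U$.
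\end{proof}

We combine this check with the refinement procedure of~\cite{ghl}, and save counterexamples by removing small prime factors directly.

\begin{theorem}\label{thm:few}
The class $\mathcal C_U^*$ is efficiently learnable from equivalence and membership queries with $O(k\ell/\log(\ell+1))$ counterexamples, where $k$ is the number of modules in a smallest representation. Neither $k$ nor a common element has to be known.
\end{theorem}
\begin{proof}
Given a guess $K$, the hypothesis is a list of modules, initially empty. On a positive counterexample $x$, replace each $\rho(a,b)$ in the list by $\rho(a,\gcd(b,x-a))$ if the latter passes. If nothing is replaced, append $\rho(x,0)$. When a module first acquires a positive period, let $\lambda$ be the current value of $\ell$ and \emph{reduce} the module: while its period $b$ has a prime factor $p\le\lambda$ such that $\rho(a,b/p)$ passes, replace $b$ by $b/p$.

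If $|U|\le1$, this takes at most one counterexample. Otherwise the modules $\rho_i$ of a smallest representation are infinite and have a common element. Suppose that $K\ge k$. By Proposition~\ref{pro:pass}, the set $I(\rho)=\{i\mid\rho\subseteq\rho_i\}$ is non-empty for each $\rho$ in the list. In particular, all counterexamples are positive. As in~\cite{ghl}, the sets $I(\rho)$ are pairwise disjoint. Indeed, enlarging $\rho$ can only shrink $I(\rho)$, and $\rho(x,0)$ is appended only if $x\notin\rho_i$ for every listed $\rho$ and every $i\in I(\rho)$. So the list has at most $k$ modules.

Let $b<2^\lambda$ be the period of a module just after its reduction, and let $b'$ be a later period of the same module. No prime $p\le\lambda$ divides $b/b'$, since otherwise $\rho(a,b/p)\subseteq\rho(a,b')$ would have passed. Each later replacement therefore divides the period by at least $\lambda+1$. Hence there are at most $\lambda/\log(\lambda+1)\le\ell/\log(\ell+1)$ later replacements. Every counterexample appends or replaces a module, so there are at most $k(2+\ell/\log(\ell+1))$ counterexamples.

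Now try $K=1,2,4,\dots$ in turn. Abandon a guess upon a negative counterexample, a list of more than $K$ modules, or more than $K(2+\ell/\log(\ell+1))$ counterexamples. Every attempt ends, since a module can be replaced only finitely often. No guess $K\ge k$ is abandoned, so the guesses sum to less than $4k$. The total number of counterexamples is at most $4k(3+\ell/\log(\ell+1))$, and each is processed in time polynomial in $k$ and $\ell$.
\end{proof}

\section{Limits of efficient learning}\label{sec:lower}

We now show that the dependence on $r$ in Theorem~\ref{thm:main} is optimal. In this section the learner may use all three kinds of query.

\subsection{A family of hard unions}

Fix positive integers $A$ and $d$, and put
\[
h=\lceil\sqrt{Ad}\,\rceil,\qquad m=2^{A+1}h,\qquad V=\{1,\dots,m\}^2.
\]
A \emph{line} is a row or a column of $V$. A set $Z\subseteq V$ is \emph{closed} if it contains every line on which it has at least $h$ cells. Proper closed sets are sparse, but every small set lies in one. The second fact and its proof are due to Balister et al.~\cite{bbln}.

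\begin{lemma}\label{lem:closed}
Every closed set $Z\ne V$ has $|Z|\le2^{-A}|V|$. Every $W\subseteq V$ with $|W|<h^2$ is contained in a closed set $Z\ne V$.
\end{lemma}
\begin{proof}
A closed set that contains $h$ rows contains every column. So a closed $Z\ne V$ contains fewer than $h$ rows and has fewer than $h$ cells in each other row. Thus $|Z|\le2hm=2^{-A}|V|$.

The real polynomials in two variables with degree less than $h$ in each variable form a space of dimension $h^2$. If $|W|<h^2$, some non-zero such polynomial vanishes on $W$. Let $Z$ be its zero set in $V$. The restriction of the polynomial to a line has degree less than $h$, so $Z$ is closed. Since $m\ge h$, we have $Z\ne V$.
\end{proof}

Distribute the first $2m^2$ primes among the cells, two primes $p_v,q_v$ to each cell $v$, and let $P$ be their product. The largest of these primes and $\log P$ are both $O(m^2\log m)$. For $x\in\Z$, let
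\[
Z(x)=\{v\in V\mid p_v\text{ or }q_v\text{ divides }x\}.
\]
Call $x$ \emph{Boolean} if $x\bmod p\in\{0,1\}$ for all $p\mid P$. Call it \emph{valid} if it is Boolean and $Z(x)$ is closed. For $D\subseteq V$, define
\[
U_D=\{x\in\Z\mid x\text{ is not valid, or }D\subseteq Z(x)\}.
\]
Membership in $U_D$ depends only on $x\bmod P$. The \emph{hard targets} are the sets $U_D$ with $|D|=d$. They have short representations and small piercing sets.

\begin{proposition}\label{pro:rep}
For fixed $A$ and all large $d$, every hard target has a representation of size between $2^d$ and $4^d$ that is $O_A(d\log d)$-pierced and whose periods divide $P$.
\end{proposition}
\begin{proof}
For $F\subseteq V$, let $\Pi(F)$ be the set of the $2^{|F|}$ products formed by choosing one of $p_v,q_v$ for each $v\in F$. For a cell $w$, let $e_w\in[0,P)$ be congruent to $1$ modulo $p_wq_w$ and to $0$ modulo $P/(p_wq_w)$. Take the following modules:
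\begin{enumerate}
\item $\rho(a,p)$ for $p\mid P$ and $2\le a<p$;
\item $\rho(e_w,b\,p_wq_w)$ for each line, each cell $w$ on it, each set $F$ of $h$ other cells on it, and each $b\in\Pi(F)$;
\item $\rho(0,b)$ for $b\in\Pi(D)$.
\end{enumerate}
The first group covers exactly the integers that are not Boolean. An element $x$ of a module of the second group has $F\subseteq Z(x)$ and $w\notin Z(x)$, so it is not valid. Conversely, every Boolean integer that is not valid lies in such a module. The third group covers exactly the integers with $D\subseteq Z(x)$. So the union is $U_D$.

The integers from $0$ up to the largest prime factor of $P$, together with the $e_w$, meet all these modules. They number $O(m^2\log m)=O_A(d\log d)$. The three groups have $O(m^4\log m)$, at most $2m^23^m$, and exactly $2^d$ modules, each of size $O(\log P)$. Since $m=O_A(\sqrt d)$, the size bounds follow.
\end{proof}

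At any given point, almost all hard targets agree with $U_V$.

\begin{proposition}\label{pro:close}
Every hard target contains $U_V$. An integer outside $U_V$ lies in $U_D$ for at most a fraction $2^{-Ad}$ of the $d$-element sets $D\subseteq V$.
\end{proposition}
\begin{proof}
The first claim is immediate. If $x\notin U_V$, then $x$ is valid and $Z(x)\ne V$. So $x\in U_D$ exactly when $D\subseteq Z(x)$. By Lemma~\ref{lem:closed}, the fraction of such $D$ is at most $(|Z(x)|/|V|)^d\le2^{-Ad}$.
\end{proof}

Yet $U_V$ itself needs many modules, even if only short integers are taken into account.

\begin{proposition}\label{pro:large}
A union of modules that agrees with $U_V$ on $[0,P^2)$ has at least $2^{Ad}$ modules.
\end{proposition}
\begin{proof}
Let $Y$ be the set of $x\in[0,P^2)$ such that $(x\bmod p_v,\,x\bmod q_v)$ is $(0,1)$ or $(1,0)$ for every $v$. Then $Y\subseteq U_V$ and $|Y|=2^{m^2}P$. Since $h^2\ge Ad$, it suffices to show that each module $\rho(a,b)$ of the union contains at most $2^{-h^2}|Y|$ points of $Y$. We may assume that $a\in Y$. If $b=0$ or $b\ge P$, the module has at most $P\le2^{-h^2}|Y|$ points in $[0,P^2)$.

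Let $0<b<P$, and put $W=\{v\mid\gcd(b,p_vq_v)>1\}$. Suppose that $|W|<h^2$. By Lemma~\ref{lem:closed} there is a closed $Z\ne V$ containing $W$. Choose $y$ congruent to $a$ modulo $p_vq_v$ for $v\in Z$, and to $1$ modulo $p_vq_v$ for $v\notin Z$. Then $y$ is Boolean and $Z(y)=Z$, so $y\notin U_V$. Also $y\equiv a\pmod{\gcd(b,P)}$. Hence some $x\in[0,bP)$ is congruent to $a$ modulo $b$ and to $y$ modulo $P$. This $x$ lies in $\rho(a,b)\setminus U_V$, a contradiction.

Thus $|W|\ge h^2$. Every point of $Y\cap\rho(a,b)$ has the same pair of residues as $a$ at each $v\in W$. So there are at most $2^{-h^2}|Y|$ such points.
\end{proof}

A teacher can therefore pretend for a long time that the target is $U_V$.

\begin{proposition}\label{pro:adversary}
Suppose that a learner identifies all hard targets. For some hard target and some choice of counterexamples, it asks $2^{Ad}$ queries or submits a hypothesis with at least $2^{Ad}$ modules before it receives any counterexample outside $[0,P^2)$.
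\end{proposition}
\begin{proof}
Answer all queries according to $U_V$ until one of the two events occurs. By Proposition~\ref{pro:large}, each equivalence query up to that moment has a counterexample in $[0,P^2)$, and we return one.

A positive counterexample, or the answer yes to a membership or subset query, is correct for every hard target, because $U_V\subseteq U_D$. Each other answer is justified by one point $x\notin U_V$: the negative counterexample, the queried point, or a point of the queried set. Such an answer is correct for every $U_D$ that does not contain $x$. By Proposition~\ref{pro:close}, it is wrong for at most a fraction $2^{-Ad}$ of the sets $D$.

Fewer than $2^{Ad}$ answers are given, so all of them are correct for some hard target. None of them is a yes to an equivalence query. Since the learner identifies this target, one of the two events must occur.
\end{proof}

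\subsection{The threshold in one dimension}

Let $R\colon\N\to[1,\infty)$ be non-decreasing. We say that \emph{$R$-pierced unions are efficiently learnable} if some learner identifies the target in time polynomial in $s$ and $\ell$ whenever it has an $R(s)$-pierced representation of size $s$. The upper and lower bounds now match.

\begin{theorem}\label{thm:threshold}
The following hold for learners with equivalence and membership queries, whether or not subset queries are allowed.
\begin{enumerate}
\item $R$-pierced unions are efficiently learnable if and only if $R(s)=O(\log s\log\log s)$.
\item No learner identifies all $r$-pierced unions of size $s$ in time $2^{o(r/\log r)}\poly(s,\ell)$.
\item The class of all finite unions of modules is not efficiently learnable.
\end{enumerate}
\end{theorem}
\begin{proof}
If $r=O(\log s\log\log s)$, then $r/\log(r+1)=O(\log s)$. So Theorem~\ref{thm:main} gives the positive half of the first claim.

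For the negative claims, suppose that a learner of the stated kind exists, and bound the polynomial in its running time by $(s+\ell)^c$ for large $s$. Fix an integer $A>2c$ and let $d$ grow. The hard targets have representations with $2^d\le s\le4^d$ that are $r$-pierced for $r=C_Ad\log d$, where $C_A$ depends only on $A$. If the learner identifies them, then by Proposition~\ref{pro:adversary} it can be forced to spend $2^{Ad}$ steps while $\ell=O(\log P)=O_A(d\log d)$. But at that moment
\[
2^{o(r/\log r)}(s+\ell)^c\le2^{2cd+o(d)}<2^{Ad}.
\]
This proves the second and third claims.

Finally, suppose that $R(s)$ is not $O(\log s\log\log s)$. As $R$ is non-decreasing, there are infinitely many $d$ with $R(2^d)\ge C_Ad\log d$. For these $d$ the representations above are $R(s)$-pierced, and we reach the same contradiction.
\end{proof}

\subsection{Intersecting modules in two dimensions}

A module in $\Z^2$ is a coset of a subgroup, given in binary by a point and a list of generators. The queries are defined as before. One extra coordinate lets us move all modules of a hard target to the origin.

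\begin{theorem}\label{thm:plane}
Finite unions of modules in $\Z^2$ that all contain $(0,0)$ are not efficiently learnable from equivalence, membership and subset queries.
\end{theorem}
\begin{proof}
For $D\subseteq V$, let $\widetilde U_D$ consist of all $(x,y)$ with $\gcd(y,P)>1$, together with all $(x,y)$ such that $\gcd(y,P)=1$ and $(xy^{-1}\bmod P)\in U_D$. If $U_D=\bigcup_i\rho(a_i,b_i)$ is the representation of Proposition~\ref{pro:rep}, then
\[
\widetilde U_D=\bigcup_{p\mid P}(\Z\times p\Z)\ \cup\ \bigcup_i\bigl((a_i,1)\Z+(b_i,0)\Z\bigr).
\]
Indeed, the $i$th module on the right is $\{(x,y)\mid x\equiv a_iy\pmod{b_i}\}$, and $b_i\mid P$. All these modules contain the origin, and their total size is $O(4^d)$ for fixed $A$.

Proposition~\ref{pro:close} carries over pointwise to $\widetilde U_V$ and the sets $\widetilde U_D$. A module in $\Z^2$ meets the line $y=1$ in a one-dimensional module or not at all, and $\widetilde U_V$ meets it in a copy of $U_V$. By Proposition~\ref{pro:large}, every hypothesis with fewer than $2^{Ad}$ modules differs from $\widetilde U_V$ at some $(x,1)$ with $0\le x<P^2$.

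The proof of Proposition~\ref{pro:adversary} uses only these facts. So a learner can be forced to spend $2^{Ad}$ steps on a target of size $O(4^d)$ while $\ell=O_A(d\log d)$. Since $A$ is arbitrary, no polynomial bounds its running time.
\end{proof}

\section*{Conclusions}

A union of one-dimensional affine modules can be learned from equivalence and membership queries in time polynomial in its size, the size of the counterexamples, and its branching number. A piercing set of $r$ points limits the branching number to $2^{O(r/\log(r+1))}$, and the learner never has to find such a set. The polynomial-time result of~\cite{ghl} therefore needs neither subset queries nor a known common element, and it extends from one piercing point to $O(\log s\log\log s)$. With unions of modules as hypotheses, it extends to no faster-growing number of points, and it does not extend to two dimensions.

Our lower bounds depend on the form of the hypotheses. They do not rule out a learner that submits, for example, Boolean circuits, and it would be interesting to know whether such hypotheses move the threshold. We also do not know whether the bound of Theorem~\ref{thm:few} on the number of counterexamples is the best possible in polynomial time.

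\end{document}
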